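# Combined Gradient and Newton Algorithms with Complexity O(ε^{-4/3}) for Nonconvex Functions with Lipschitz Third Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two algorithms for unconstrained minimization are developed, in which gradient steps are combined with Newton or quasi-Newton steps. Both drive the gradient to zero on every twice continuously differentiable function that is bounded below. If, in addition, the third derivative is Lipschitz continuous on $\mathbb R^n$, the Newton version reaches gradient norm $\varepsilon$ after $O(\varepsilon^{-4/3})$ evaluations of the function, gradient and Hessian. This bound does not depend on $n$, and its order is optimal among dimension-free bounds even for methods that use all derivatives. Under the same assumptions, the quasi-Newton version needs $O(\sqrt n\,\varepsilon^{-4/3}+n\log^2(n/\varepsilon))$ function and gradient evaluations and no Hessians. Both versions converge Q-superlinearly if the Hessian is positive definite and Lipschitz continuous near an accumulation point.

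**Keywords:** Unconstrained optimization; Newton method; Quasi-Newton method; Global convergence; Evaluation complexity; Superlinear convergence

**AMS Subject Classifications:** 90C53; 90C26; 90C60; 65K05

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a twice continuously differentiable, possibly nonconvex function $f$. We write $g=\nabla f$, $H=\nabla^2f$ and $g_k=g(x_k)$.

Gradient steps are reliable far from a solution, while Newton steps are fast near one, and many authors have joined the two. Shi [20] combined the anti-gradient with Newton and quasi-Newton directions. Taheri, Mammadov and Seifollahi [21] introduced the combinations CGN and CGQN. Their Theorem 4.1 assumes that $g$ is uniformly continuous on the initial level set. It concludes that some $g_k$ vanishes, or $f(x_k)\to-\infty$, or $g_k\to0$, and it gives no rate.

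Their superlinear results assume convergence of the iterates, an angle condition and eventual acceptance of the combined step. For CGQN they also need bounded matrices and the Dennis–Moré condition. The acceptance test asks for a decrease of at least a fixed positive multiple of the step length. This is eventually impossible along a sequence converging to a stationary point, so the step must be changed. Later combinations are due to di Serafino et al. [13] and Phat and Tran [19].

Global convergence is now usually measured by the number of evaluations needed to reach $\|g\|\le\varepsilon$. Cartis et al. [9] showed that both the gradient and the Newton method may need almost $\varepsilon^{-2}$. Nesterov and Polyak [18] obtained $O(\varepsilon^{-3/2})$ for a Lipschitz Hessian. For a Lipschitz third derivative, Birgin et al. [4] obtained $O(\varepsilon^{-4/3})$ by evaluating that derivative. Carmon et al. [8] proved that the last two orders are optimal. For convex functions, Nesterov [17] showed that third-order rates can be attained without third derivatives. For nonconvex functions, the closest result known to us is that of Doikov and Grapiglia [15], who need $O(n^{1/3}\varepsilon^{-4/3})$ second-order evaluations.

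Without Hessians, Carmon et al. [7] obtained $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ for Lipschitz first and third derivatives. Adil et al. [1] obtained $n^{1/3}\varepsilon^{-3/2}+n$, up to logarithmic factors, for a Lipschitz Hessian; see also Chen et al. [10]. Related lower bounds are given in [22, 23].

We propose two new combinations, CGN⁺ and CGQN⁺. They converge globally without uniform continuity, and superlinearly without the above assumptions on the run. The main result concerns functions that are bounded below and have a Lipschitz third derivative. For these, CGN⁺ removes the factor $n^{1/3}$ from the bound of [15], and CGQN⁺ attains the exponent $4/3$ from values and gradients alone, with a factor $\sqrt n$.

The main new step is a test on subspaces of dimension at most three. If the Hessian varies quickly on such a subspace, then a fixed number of function values reveals a proportionally large decrease of $f$. The failure of a gradient or Newton step therefore pays for itself.

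Several other ingredients are borrowed. Monitoring convexity inside an accelerated method comes from [7]. Reusing a Hessian comes from [14], and using it to precondition acceleration comes from [1]. Accumulating regularization terms comes from [2, 16]. Controlling the cubic term by the even terms is the idea of [17], where it rests on convexity.

Section 2 collects the tools and Section 3 states the algorithms. Sections 4 and 5 treat global and superlinear convergence. Section 6 compares the bounds, and Section 7 concludes.

## 2. Preliminaries

Norms are Euclidean or spectral, and arithmetic is exact. The letter $C$ denotes absolute constants, which may change from line to line. Our rates use the condition

$$\|H(x+h)+H(x-h)-2H(x)\|\le L\|h\|^\nu\quad\text{for all }x,h, \tag{2}$$

where $L>0$ and $\nu\in[1,2]$. A Lipschitz Hessian gives (2) with $\nu=1$. An $L$-Lipschitz third derivative gives (2) with $\nu=2$, because the matrix on the left is

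$$\int_0^1\big(\nabla^3f(x+th)-\nabla^3f(x-th)\big)[h]\,dt .$$

The *difference matrix* at $x$ with increment $h>0$ is the symmetric part of the matrix with columns $(g(x+he_j)-g(x-he_j))/(2h)$. It costs $2n$ gradients. Column $j$ equals $\frac1{2h}\int_0^h(H(x+te_j)+H(x-te_j))e_j\,dt$. Hence, under (2), the difference matrix is within $\sqrt n\,Lh^\nu$ of $H(x)$.

The next lemma underlies the test on subspaces. Its smoothing and doubling arguments are classical in approximation theory [12].

**Lemma 2.1:** *Let $d\le3$, and let $\psi\in C^2(\mathbb R^d)$ satisfy (2) with constant $\omega$ in place of $L$. Put*

$$G_d=\{0,\pm\tfrac14,\pm\tfrac12\}^d,\qquad D=\psi(0)-\min_{G_d}\psi .$$

*Then, for all $z,z'$ in the unit ball,*

$$\|\nabla^2\psi(z)-\nabla^2\psi(z')\|\le C\big(D+\omega+\|\nabla^2\psi(0)\|\big)\|z-z'\|^{1/2}. \tag{3}$$

*If $d=1$, then also $\psi''(0)\ge-C(D+\omega)$.*

**Proof:** Fix a smooth even probability density $\chi$ supported in the unit ball, and let $\tilde\psi=\psi*\chi$. Write $W(z,h)=\nabla^2\psi(z+h)+\nabla^2\psi(z-h)-2\nabla^2\psi(z)$. The second derivatives of $\chi$ are even and have integral zero. Thus

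$$\nabla^2\tilde\psi(z)-\nabla^2\psi(z)=\tfrac12\int W(z,h)\chi(h)\,dh,\qquad \partial_i\partial_j\nabla^2\tilde\psi(z)=\tfrac12\int W(z,h)\,\partial_i\partial_j\chi(h)\,dh .$$

Both have norm at most $C\omega$. Let $P$ be the cubic Taylor polynomial of $\tilde\psi$ at $0$, with its affine part replaced by that of $\psi$. On the ball of radius $3$ we get $\|\nabla^2\psi-\nabla^2P\|\le C\omega$ and, by integration, $|\psi-P|\le C\omega$.

Write $P=\psi(0)+P_2+P_{\rm odd}$, with $P_2$ a quadratic form and $P_{\rm odd}$ odd. Using both $z$ and $-z$ in the definition of $D$ gives

$$|P_{\rm odd}(z)|\le P_2(z)+D+C\omega,\qquad z\in G_d .$$

For $d=1$ the right-hand side is nonnegative at $z=1/2$, which proves the last assertion.

Put $M=D+\omega+\|\nabla^2\psi(0)\|$. A cubic polynomial is determined by its values on $G_d$, so the coefficients of $P_{\rm odd}$ are bounded by $CM$. Therefore $\|\nabla^2\psi\|\le CM$ on the ball of radius $3$.

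Fix $\|z\|\le1$ and let $e(h)=\|\nabla^2\psi(z+h)-\nabla^2\psi(z)\|$. We have shown that $e(h)\le C_1M\|h\|^{1/2}$ for $1\le\|h\|\le2$, with an absolute $C_1\ge2$. For $\|h\|\le1$, condition (2) gives

$$e(h)\le\tfrac12e(2h)+\tfrac12\omega\|h\|^{1/2}.$$

Since $C_1/\sqrt2+1/2\le C_1$, the bound passes from $2h$ to $h$. Induction proves (3). □

We also use a monotone form of a known accelerated scheme [3].

**Algorithm 1: Accelerated Gradient Steps in a Ball**

**Initialization.** Given a function $\Phi$, a centre $c$, a radius $\rho$ and an integer $T\ge1$, put $b_0=v_0=c$. Perform Steps 1–3 for $i=0,\dots,T-1$ and return $b_T$.

**Step 1.** Put $\tau_i=2/(i+2)$ and $a_i=(1-\tau_i)b_i+\tau_iv_i$.

**Step 2.** Let $v_{i+1}$ be the projection of $v_i-\nabla\Phi(a_i)/(9\tau_i)$ onto the closed ball $\mathbb B(c,\rho)$.

**Step 3.** Put $\hat b_i=(1-\tau_i)b_i+\tau_iv_{i+1}$. Let $b_{i+1}$ be whichever of $b_i,\hat b_i$ has the smaller value of $\Phi$.

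Denote the linearization error by $E_\Phi(a,b)=\Phi(b)-\Phi(a)-\nabla\Phi(a)^T(b-a)$. The usual estimate needs bounds on this error at only finitely many pairs.

**Lemma 2.2:** *Let $w\in\mathbb B(c,\rho)$. Suppose that for all $a,b$ among the points $a_i,b_i,\hat b_i,w$ we have $E_\Phi(a,b)\le\frac92\|b-a\|^2$, and that $E_\Phi(a,b)\ge0$ whenever $\Phi(b)\le\Phi(c)$. Then*

$$\Phi(b_T)-\Phi(w)\le18\rho^2/T^2 .$$

**Proof:** Put $\delta_i=\Phi(b_i)-\Phi(w)$. We may assume $\delta_T>0$. Then all $\delta_i$ are positive and $\Phi(w)<\Phi(c)$. Let $l_i$ be the linearization of $\Phi$ at $a_i$. The point $v_{i+1}$ minimizes $l_i(v)+\frac92\tau_i\|v-v_i\|^2$ over the ball. Hence

$$\begin{aligned}\Phi(b_{i+1})&\le(1-\tau_i)l_i(b_i)+\tau_i\big[l_i(v_{i+1})+\tfrac92\tau_i\|v_{i+1}-v_i\|^2\big]\\&\le(1-\tau_i)\Phi(b_i)+\tau_i\Phi(w)+\tfrac92\tau_i^2\big(\|w-v_i\|^2-\|w-v_{i+1}\|^2\big).\end{aligned}$$

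Subtract $\Phi(w)$, divide by $\tau_i^2$ and sum, using $\tau_0=1$ and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$. This gives $\delta_T\le\frac92\tau_{T-1}^2\rho^2$. □

Finally, consider the BFGS iteration with unit steps:

$$x_{k+1}=x_k-B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{4}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Part (a) below is from [5]. For part (b) see [11] and [6, Theorem 3.2].

**Theorem 2.3:** *Let $g(x^*)=0$, let $H(x^*)$ be positive definite, and let $H$ be Lipschitz continuous near $x^*$.*

*(a) For each $\theta\in(0,1)$ there is $\delta>0$ with the following property. If $\|x_0-x^*\|\le\delta$ and $B_0$ is symmetric with $\|B_0-H(x^*)\|\le\delta$, then, as long as $x_k\ne x^*$, iteration (4) is well defined, $B_k$ is positive definite and $\|x_{k+1}-x^*\|\le\theta\|x_k-x^*\|$.*

*(b) If $B_0$ is symmetric positive definite, all $s_k^Ty_k>0$, and $\sum_k\|x_k-x^*\|<\infty$, then (4) converges Q-superlinearly.*

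## 3. The Proposed Algorithms

Fix an absolute constant $\eta\in(0,1/200]$, small enough for the proof of Lemma 4.3, and put $\kappa=\eta^4/8$. The algorithms have two positive integer parameters. One matrix serves for up to $m$ rounds of gradient steps, and each round has $O(K)$ steps.

We call a symmetric matrix $B$ *admissible* at $x_k$ if it is positive definite and $d=-B^{-1}g_k$ satisfies

$$\|d\|\le\|g_k\|^{1/2},\qquad f(x_k+d)\le f(x_k),\qquad\|g(x_k+d)\|\le\tfrac12\|g_k\|. \tag{5}$$

**Algorithm 2: Algorithms CGN⁺ and CGQN⁺**

**Initialization.** Choose $x_0$, $m$ and $K$. Put $r=1$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $\varepsilon_k=\|g_k\|/2$.

**Step 2.** In CGN⁺, try the matrix $H(x_k)$. In CGQN⁺, first try the BFGS update of $B_{k-1}$, provided iteration $k-1$ was decided in this step and $s_{k-1}^Ty_{k-1}>0$. Failing that, try the difference matrix at $x_k$ with increment $\|g_k\|$. As soon as an admissible matrix $B_k$ is found, put $x_{k+1}=x_k-B_k^{-1}g_k$ and go to Step 4.

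**Step 3.** Put $u=x_k$. While $\|g(u)\|>\varepsilon_k$, do the following with $R=mr$.

- **3.1.** Put $u'=u-Rg(u)/\|g(u)\|$. If $f(u')\le f(u)-\kappa\varepsilon_kR$, replace $u$ by $u'$.
- **3.2.** Otherwise call Algorithm 3 with input $(u,\varepsilon_k,r)$. Let $u'$ be its output and $q$ the number of Hessians or difference matrices it computed. If $\|g(u')\|\le\varepsilon_k$ or $f(u')\le f(u)-q\kappa\varepsilon_kR$, replace $u$ by $u'$. If neither holds, halve $r$.

When the loop ends, put $x_{k+1}=u$.

**Step 4.** Increase $k$ by one and return to Step 1.

In Algorithm 3, to *exit* means to return the point of least $f$-value among those evaluated in the call, including $x$.

**Algorithm 3: The Combined Step**

**Initialization.** Given $(x,\varepsilon,r)$, put

$$R=mr,\quad\Gamma=\frac{K^2\varepsilon}{r},\quad J=\lceil\log_2K\rceil,\quad\mu_j=\frac{4^j}{K^2},\quad\rho=\frac\eta m,\quad\rho_j=\frac{\eta\rho}{8^j}.$$

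Let $H_i(\cdot)$ denote the Hessian in CGN⁺, and the difference matrix with increment $2^{-i}R/n$ in CGQN⁺.

**Step 1 (scaling).** Compute $B=H_0(x)$. If $B$ has a unit eigenvector $v$ with eigenvalue below $-\Gamma$, evaluate $f(x\pm Rv)$ and exit. Otherwise put

$$A=B+2\Gamma I,\quad S=2\Gamma A^{-1},\quad X(z)=x+R\sqrt\Gamma A^{-1/2}z,\quad F(z)=\frac{f(X(z))-f(x)}{\Gamma R^2}.$$

To *probe* a subspace of dimension $d\le3$ means to evaluate $F$ on the grid $G_d$ in an orthonormal basis of that subspace.

**Step 2 (gradient steps).** Perform up to $m$ rounds. The first starts at $c_0=0$, and each later round takes as $c_0$ the end point of the previous one. Exit if all $m$ rounds end without reaching Step 3. A round has two parts.

- **2.1.** For $j=0,\dots,J$, let $c_{j+1}$ be the output of Algorithm 1 for
$$\Phi_j(z)=F(z)+\sum_{l=0}^j\frac{\mu_l}2\|z-c_l\|^2,$$
with centre $c_j$, radius $\rho_j$ and $T=\lceil100/\sqrt{\mu_j}\rceil$. If $\|c_1-c_0\|>\rho_0/2$, end the round at $c_1$ immediately after $j=0$.
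- **2.2.** Put $c=c_{J+1}$ and $p=\nabla\Phi_J(c)$. If $p\ne0$, evaluate the point $w=c-\rho_Jp/(2\|p\|)$. Go to Step 3.

The points $a_i,b_i,\hat b_i,w$ of a round are *monitored*. As each is generated, $F$ and $\nabla F$ are evaluated there, and all ordered pairs $(a,b)$ of monitored points of the round are checked.

- **(T1)** If $E_F(a,b)>\frac32\|b-a\|^2$, probe $\operatorname{span}\{a,b\}$ and exit.
- **(T2)** If $F(b)\le F(c_0)$ and $E_F(a,b)<-\frac{\mu_0}2\|b-a\|^2$, put $e=(a-b)/\|a-b\|$. End the round at the best of the five points $b+t\rho e$, $t\in G_1$.

**Step 3 (Newton steps).** Put $\Psi(z)=F(z)+\frac12(z-c)^TS(z-c)$, $z_{-1}=0$, $z_0=c$ and $M_{-1}=I$. Write $p_i=\nabla\Psi(z_i)$. For $i=0,1,\dots$ do the following.

- **3.1.** If $\|g(X(z_i))\|\le\varepsilon$, return $X(z_i)$.
- **3.2.** Put $M_i=A^{-1/2}H_i(X(z_i))A^{-1/2}+S$. If $M_i-M_{i-1}$ has a unit eigenvector $v$ whose eigenvalue exceeds $2^{-i-2}$ in modulus, probe $\operatorname{span}\{z_{i-1},z_i,v\}$ and exit.
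- **3.3.** Put $z_{i+1}=z_i-M_i^{-1}p_i$. If $\|p_{i+1}\|>\|p_i\|/16$ or $\Psi(z_{i+1})>\Psi(z_i)$, probe $\operatorname{span}\{z_i,z_{i+1},p_{i+1}\}$ and exit.

Step 2 makes the gradient small in the metric defined by $A^{-1}$, and Step 3 makes it small in the Euclidean norm. The pair checks use stored data only, and a probe costs at most $125$ function values. The constant $L$ is never used.

## 4. Global Convergence

We begin with properties that do not require (2). Since $A\succeq\Gamma I$, we have $\|X(z)-X(z')\|\le R\|z-z'\|$ and $0\prec S\preceq2I$. Moreover,

$$g(X(z))=R\sqrt\Gamma A^{1/2}\nabla F(z),\qquad\nabla^2F(z)=A^{-1/2}H(X(z))A^{-1/2},\qquad R\Gamma=mK^2\varepsilon. \tag{6}$$

**Lemma 4.1:** *Algorithm 3 stops after computing $q\le C\log(2+\|B\|/\Gamma)$ matrices and making at most $C(mK+q)$ other evaluations. Its output $x'$ satisfies $f(x')\le f(x)$ and $\|x'-x\|\le R$. The monitored points of a round lie in $\mathbb B(c_0,\rho_0)$ and have norm at most $\eta$. The points of Step 3 satisfy*

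$$\|z_i-z_{i-1}\|\le\eta16^{-i},\qquad i\ge0. \tag{7}$$

**Proof:** *The rounds.* Consider a round up to the first time that (T1) or (T2) is triggered. Algorithm 1 is monotone and $\Phi_j(c_j)=\Phi_{j-1}(c_j)$, so $\Phi_j(c_j)\le F(c_0)$. Thus $\Phi_j(b)\le\Phi_j(c_j)$ implies $F(b)\le F(c_0)$. Also $1\le\mu_J<4$, so $3+\sum_{j\le J}\mu_j\le9$.

While neither test has been triggered, Lemma 2.2 therefore gives

$$\Phi_j(c_{j+1})-\Phi_j(w')\le\mu_j\rho_j^2/500 \tag{8}$$

for every monitored point $w'$ in $\mathbb B_j=\mathbb B(c_j,\rho_j)$. This includes points generated after stage $j$.

If the round continues after $j=0$, then $\|c_1-c_0\|\le\rho_0/2$. Suppose that $\|c_{j+1}-c_j\|\le\rho_j/2$ for some $j<J$. Then $\mathbb B_{j+1}\subset\mathbb B_j$. If stage $j+1$ is completed, monotonicity and (8) give

$$\frac{\mu_{j+1}}2\|c_{j+2}-c_{j+1}\|^2\le\Phi_j(c_{j+1})-\Phi_j(c_{j+2})\le\frac{\mu_j\rho_j^2}{500}.$$

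Hence $\|c_{j+2}-c_{j+1}\|\le\rho_j/16=\rho_{j+1}/2$. By induction the balls are nested.

A round therefore moves by at most $\rho_0+\rho/2\le\eta/m$, and it does not increase $F$. All monitored points have norm at most $\eta$. The cost of a round is at most $C\sum_{j\le J}(1+K2^{-j})\le CK$.

*The gradient at $c$.* Suppose Step 3 is reached. If $p\ne0$, then $w\in\mathbb B_J$. The upper bound on $E_{\Phi_J}(c,w)$ and (8) give

$$\tfrac12\rho_J\|p\|-\tfrac98\rho_J^2\le\Phi_J(c)-\Phi_J(w)\le\mu_J\rho_J^2/500 .$$

So $\|p\|\le3\mu_J\rho_J$ in all cases. Since $c$ lies in every $\mathbb B_j$ and $\mu_j\rho_j=2^{-j}\mu_0\rho_0$, we obtain

$$\|\nabla F(c)\|\le\|p\|+\sum_{j\le J}\mu_j\rho_j\le5\mu_0\rho_0=\frac{5\eta^2}{mK^2}=:\beta .$$

*The Newton steps.* While the tests in Step 3 are passed, we have $\|M_i-I\|\le1/2$ and $\|p_i\|\le\beta16^{-i}$. Hence $\|z_{i+1}-z_i\|\le2\beta16^{-i}$ and $\|z_i-c\|\le3\beta$. Since $\|c\|\le\eta$ and $32\beta\le\eta$, this proves (7).

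Substituting $\nabla F(z_i)=p_i-S(z_i-c)$ in (6) gives

$$\|g(X(z_i))\|\le R\Gamma\beta\Big(16^{-i}\sqrt{\|A\|/\Gamma}+6\Big)=5\eta^2\varepsilon\Big(16^{-i}\sqrt{\|A\|/\Gamma}+6\Big).$$

This is at most $\varepsilon$ once $16^i\ge\sqrt{\|A\|/\Gamma}$, which bounds $q$. A point returned in Step 3.1 satisfies $F(z_i)\le\Psi(z_i)\le\Psi(c)=F(c)\le0$. An exit also does not increase $f$. Finally, $F$ is evaluated only in the unit ball, so $\|x'-x\|\le R$. □

**Theorem 4.2:** *Let $f$ be twice continuously differentiable. For either version of Algorithm 2, one of the following holds:*

*(i) $g_k=0$ for some $k$;*

*(ii) the loop in Step 3 is infinite for some $k$, and $f(u)\to-\infty$ along it;*

*(iii) the sequence $\{x_k\}$ is infinite, $f(x_k)$ is nonincreasing, and $g_k\to0$.*

**Proof:** Each completed iteration at least halves the gradient norm and does not increase $f$. It suffices to exclude an infinite loop along which $f(u)$ is bounded below.

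In such a loop, each move has length at most the current $R$ and lowers $f$ by at least $\kappa\varepsilon_kR$. The total length is therefore finite. Let $\Lambda_1>0$ bound $\|H\|$ within distance $1$ of all the points $u$. If $R\le\min\{1,\varepsilon_k/\Lambda_1\}$, the step in 3.1 lowers $f$ by at least $\varepsilon_kR/2$ and is accepted.

Hence $r$ is halved only finitely often. Every later pass lowers $f$ by at least a fixed positive amount, a contradiction. □

One iteration may contain many steps, so the rate must be measured in evaluations. The key fact is that, for small $r$, every exit gives a decrease proportional to its cost.

**Lemma 4.3:** *Assume (2), $m^\nu\le K^2$ and*

$$Lr^{1+\nu}\le\eta^2\varepsilon. \tag{9}$$

*Then the output of Algorithm 3 satisfies $\|g(x')\|\le\varepsilon$ or $f(x')\le f(x)-q\kappa\varepsilon R$.*

**Proof:** Put $U=\Gamma R^2=mK^2\varepsilon R$ and $\omega=LR^\nu/\Gamma$. By (9),

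$$\omega\le\eta^2m^\nu/K^2\le\eta^2 . \tag{10}$$

In both versions $\|H_i-H\|\le2^{-i}\omega\Gamma$. A return in Step 3.1 gives the first alternative, so we examine the exits. In this proof the constants $C$ do not depend on $\eta$.

**Case 1: exit in Step 1.** Here $q=1$ and $v^TH(x)v\le-(1-\omega)\Gamma$. By (2),

$$f(x+Rv)+f(x-Rv)-2f(x)=\int_0^R(R-t)\,v^T\big(H(x+tv)+H(x-tv)\big)v\,dt\le-(1-2\omega)U .$$

One of the two points lowers $f$ by at least $U/4\ge\kappa\varepsilon R$.

In the remaining cases $F$ is defined. By (6), it satisfies (2) with constant $\omega$. Since $A^{-1/2}BA^{-1/2}=I-S$, we also have $\|\nabla^2F(0)\|\le1+\omega\le2$. Let $\psi$ be the restriction of $F$ to a probed subspace, and let $D$ be as in Lemma 2.1. The probe lowers $f$ by $DU$, and

$$\|\nabla^2\psi(z)-\nabla^2\psi(z')\|\le C(D+3)\|z-z'\|^{1/2} \tag{11}$$

on the unit ball of that subspace.

**Case 2: exit by (T1).** At some point $z$ of the segment $[a,b]$ we have $\|\nabla^2\psi(z)\|>3$. Since $\|z\|\le\eta$, inequality (11) with $z'=0$ gives $1\le C(D+3)\sqrt\eta$. For small $\eta$ this forces $D\ge1$. The decrease is at least $U$, and $q=1$.

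**Case 3: exit after $m$ rounds.** We show that each round lowers $F$ by at least $\mu_0\rho_0^2/8$. If the round ends because $\|c_1-c_0\|>\rho_0/2$, this follows from $\Phi_0(c_1)\le F(c_0)$.

Suppose it ends by (T2), and consider

$$\varphi(t)=F(b+t\rho e)/(\mu_0\rho^2).$$

By (10), $\varphi$ satisfies (2) with constant $\omega\rho^\nu/\mu_0\le\eta^2$. Since $\|a-b\|\le2\rho_0=2\eta\rho$, the inequality in (T2) implies $\varphi''(t)<-1$ for some $t\in[0,2\eta]$.

Assume that $\varphi(0)-\min_{G_1}\varphi\le\eta$. Lemma 2.1 then gives $\varphi''(0)\ge-2C\eta$ and

$$\varphi''(t)\ge\varphi''(0)-C\sqrt{2\eta}\,\big(2\eta+|\varphi''(0)|\big).$$

When $C\sqrt{2\eta}\le1$, the right-hand side is at least $-(4C+2)\eta$. For small $\eta$ this exceeds $-1$, a contradiction. So the round ends at a value below $F(b)-\eta\mu_0\rho^2\le F(c_0)-\mu_0\rho_0^2/8$.

The $m$ rounds thus lower $f$ by at least $Um\mu_0\rho_0^2/8=\kappa\varepsilon R$. Again $q=1$.

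**Case 4: exit in Step 3 at index $i$.** Here $q=i+2$, and $\|M_l-\nabla^2\Psi(z_l)\|\le2^{-l}\omega$ for $-1\le l\le i$. We claim that the unit ball of the probed subspace contains points $z,z'$ with

$$\|z-z'\|\le\eta16^{-i},\qquad\|\nabla^2\psi(z)-\nabla^2\psi(z')\|\ge2^{-i}/64. \tag{12}$$

For an exit in 3.2, take $z_i$ and $z_{i-1}$. The distance bound is (7), and

$$\big|v^T\big(\nabla^2F(z_i)-\nabla^2F(z_{i-1})\big)v\big|\ge2^{-i}(1/4-3\omega).$$

For an exit in 3.3, put $d=z_{i+1}-z_i$. Suppose first that the gradient test fails, and let $v=p_{i+1}/\|p_{i+1}\|$. The mean value theorem gives $\xi\in[z_i,z_{i+1}]$ with

$$v^T\big(\nabla^2\Psi(\xi)-M_i\big)d=\|p_{i+1}\|>\|p_i\|/16\ge\|d\|/32 .$$

If instead $\Psi$ increases, Taylor's formula gives $\xi\in[z_i,z_{i+1}]$ with

$$d^T\big(\nabla^2\Psi(\xi)-M_i\big)d>d^TM_id\ge\|d\|^2/2 .$$

All the vectors involved lie in the probed subspace. Replacing $M_i$ by $\nabla^2\Psi(z_i)$ shows in both cases that $\|\nabla^2\psi(\xi)-\nabla^2\psi(z_i)\|\ge1/32-\omega$. Together with (7), this proves (12).

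Now (11) and (12) give $D+3\ge2^i/(C\sqrt\eta)$. For small $\eta$, independently of $i$, it follows that $D\ge2^i$. The decrease is at least $2^iU\ge(i+2)\kappa\varepsilon R$. □

We can now prove the main result.

**Theorem 4.4:** *Assume (2) and $\Delta=f(x_0)-\inf f<\infty$. Let $m^\nu\le K^2$ and $0<\varepsilon\le\min\{1,L\}$. With $\Lambda=\max_{\|x-x_0\|\le1}\|H(x)\|$, put*

$$N=\Delta L^{\frac1{1+\nu}}\varepsilon^{-\frac{2+\nu}{1+\nu}},\qquad\ell=\log\Big(2+\frac{m+\|g_0\|+\Lambda+L+\Delta}{\varepsilon}\Big).$$

*Then Algorithm 2 reaches an iterate with $\|g_k\|\le\varepsilon$ after computing at most*

$$C\,(N/m+\ell^2)$$

*Hessians or difference matrices, and making at most*

$$C\,(KN+mK\ell+\ell^2)$$

*other evaluations of $f$ and $g$.*

**Proof:** Consider the iterations with $\|g_k\|>\varepsilon$. There are at most $C\ell$ of them, and each has $\varepsilon_k>\varepsilon/2$. Step 2 of Algorithm 2 costs at most one matrix and a bounded number of other evaluations per iteration.

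By Lemma 4.3, $r$ is halved only when $Lr^{1+\nu}>\eta^2\varepsilon/2$. Hence

$$1\ge r\ge r_{\min}:=\tfrac12\big(\eta^2\varepsilon/(2L)\big)^{1/(1+\nu)},$$

and there are at most $C\ell$ halvings.

Call a pass of the loop in Step 3 *productive* if it satisfies the decrease test in 3.1 or 3.2. Assign $q=1$ to an accepted step in 3.1. A productive pass lowers $f$ by at least $q\kappa\varepsilon mr_{\min}/2$, and no move increases $f$. Therefore

$$\sum_{\rm productive}q\le\frac{2\Delta}{\kappa\varepsilon mr_{\min}}\le\frac{CN}m .$$

By Lemma 4.1, these passes use at most $CN/m$ matrices and $CKN$ other evaluations.

Every other pass either halves $r$ or ends an iteration, so there are at most $C\ell$ such passes. It remains to show that each has $q\le C\ell$.

The productive moves have total length at most $2\Delta/(\kappa\varepsilon)$. The moves in Step 2 have total length at most $\sum_k\|g_k\|^{1/2}\le4\|g_0\|^{1/2}$. The remaining moves have total length at most $Cm\ell$. Thus all calls of Algorithm 3 start within distance $e^{C\ell}$ of $x_0$.

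Let $\Lambda(t)$ be the maximum of $\|H\|$ on $\mathbb B(x_0,t)$. Condition (2) gives $\Lambda(2t)\le3\Lambda(t)+Lt^2$ for $t\ge1$, and hence $\Lambda(t)\le5(\Lambda+L)t^3$. In each call we have $\|B\|\le\|H(u)\|+Lm^2$ and $\Gamma\ge\varepsilon/2$. So $\|B\|/\Gamma\le e^{C\ell}$, and Lemma 4.1 gives $q\le C\ell$. □

**Corollary 4.5:** *Let $f$ and $\varepsilon$ be as in Theorem 4.4.*

*(a) CGN⁺ with $m=K=1$ needs at most $C(N+\ell^2)$ evaluations of $f$, $g$ and $H$. It uses neither $\nu$ nor $L$.*

*(b) CGQN⁺ with $m=\lceil n^{2/(2+\nu)}\rceil$ and $K=\lceil m^{\nu/2}\rceil$ needs at most $C(n^{\nu/(2+\nu)}N+n\ell^2)$ evaluations of $f$ and $g$.*

*In particular, for an $L$-Lipschitz third derivative the two bounds are*

$$C\big(\Delta L^{1/3}\varepsilon^{-4/3}+\ell^2\big)\qquad\text{and}\qquad C\big(\sqrt n\,\Delta L^{1/3}\varepsilon^{-4/3}+n\ell^2\big).$$

**Proof:** Part (a) is immediate. In (b), each matrix costs $2n$ gradients, both $n/m$ and $K$ are at most $Cn^{\nu/(2+\nu)}$, and $mK\le Cn$. □

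## 5. Superlinear Convergence

We use the two local assumptions of [21].

**(AS1)** $g(x^*)=0$ and $H(x^*)$ is positive definite.

**(AS2)** $H$ is Lipschitz continuous near $x^*$.

Condition (2) is not needed in this section. The argument is a standard application of the local theory.

**Theorem 5.1:** *Let $x^*$ be an accumulation point of an infinite sequence $\{x_k\}$ generated by Algorithm 2, and assume AS1.*

*(a) For CGN⁺, $x_k\to x^*$ Q-superlinearly, and Q-quadratically under AS2.*

*(b) For CGQN⁺ under AS2, $x_k\to x^*$ Q-superlinearly. All but finitely many iterations are unit BFGS steps, each costing one value and one gradient.*

**Proof:** Near $x^*$, the quantities $\|g(x)\|$ and $(f(x)-f(x^*))^{1/2}$ are bounded above and below by positive multiples of $\|x-x^*\|$. We can therefore choose a ball $V$ around $x^*$, on which these bounds hold and $H$ is positive definite, and a number $\theta\in(0,1)$ with the following property. If $x_k\in V$ and

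$$\|x_k+d-x^*\|\le\theta\|x_k-x^*\|, \tag{13}$$

then $d$ satisfies (5).

(a) The Newton step satisfies $\|x_k+d-x^*\|=o(\|x_k-x^*\|)$ as $x_k\to x^*$. Under AS2 the error is $O(\|x_k-x^*\|^2)$. Once an iterate is close enough to $x^*$, (13) holds at that iterate and at all later ones. All later steps are thus Newton steps.

(b) Take $\delta$ from Theorem 2.3(a). Choose a ball $V'\subset V$ around $x^*$, of radius at most $\delta$, such that for every $x\in V'\setminus\{x^*\}$ the difference matrix with increment $\|g(x)\|$ is within $\delta$ of $H(x^*)$. Then choose $k_0$ with $\mathbb B(x_{k_0},4\|g_{k_0}\|^{1/2})\subset V'$.

By (5), the iterates from $k_0$ on remain in $V'$ as long as updated matrices are accepted. Suppose a difference matrix is tried at some first index $k\ge k_0$. Theorem 2.3(a) applies from that index, so this step and all later BFGS steps satisfy (13) and are accepted. They have $s_k^Ty_k>0$ because $H$ is positive definite on $V$.

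Whether or not such an index exists, the sequence eventually follows (4) inside $V$. The gradient norm is at least halved at each step, so $\sum_k\|x_k-x^*\|<\infty$. Theorem 2.3(b) completes the proof. □

## 6. Comparison of Evaluation Bounds

Table 1 compares Corollary 4.5 with earlier bounds for nonconvex functions that are bounded below. The Lipschitz constants and $\Delta$ are held fixed, and $\tilde O$ hides logarithmic factors.

**Table 1.** Evaluations needed to reach $\|g\|\le\varepsilon$

| Method | Highest derivative evaluated | Lipschitz derivatives | Bound |
|---|---|---|---|
| Birgin et al. [4] | third | third | $O(\varepsilon^{-4/3})$ |
| Nesterov and Polyak [18] | second | second | $O(\varepsilon^{-3/2})$ |
| Doikov and Grapiglia [15] | second | third | $O(n^{1/3}\varepsilon^{-4/3})$ |
| **CGN⁺** | second | third | $O(\varepsilon^{-4/3})$ |
| Carmon et al. [7] | first | first and third | $\tilde O(\varepsilon^{-5/3})$ |
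| Adil et al. [1] | first | second | $\tilde O(n^{1/3}\varepsilon^{-3/2}+n)$ |
| **CGQN⁺** | first | third | $O(\sqrt n\,\varepsilon^{-4/3}+n\log^2(n/\varepsilon))$ |

Carmon et al. [8] proved the following lower bound for each $p\ge1$. In sufficiently high dimension, every algorithm needs $\Omega(\Delta L^{1/p}\varepsilon^{-(p+1)/p})$ queries on some function with initial gap at most $\Delta$ and $L$-Lipschitz $p$-th derivative. This holds even for randomized algorithms that receive all derivatives. The leading term in Corollary 4.5(a) is therefore optimal among dimension-free bounds for both $\nu=1$ and $\nu=2$.

The bound for CGQN⁺ is smaller than both earlier first-order bounds in the table when $n=o(\varepsilon^{-2/3})$. For $\nu=1$, Corollary 4.5 gives the known leading orders $\varepsilon^{-3/2}$ and $n^{1/3}\varepsilon^{-3/2}$, for which we claim no novelty.

## 7. Conclusion

Gradient steps can be combined with Newton or quasi-Newton steps so that global convergence needs no uniform continuity, and superlinear convergence needs only AS1 and AS2 at an accumulation point. For functions that are bounded below and have a Lipschitz third derivative, the Newton combination attains the optimal complexity of third-order methods without evaluating third derivatives. The quasi-Newton combination attains the same exponent without Hessians, with a factor $\sqrt n$.

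We have not shown that this factor is optimal. The absolute constants are large, and no numerical experiments were carried out.
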